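\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Os}{O^{*}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ent}{\mathrm{h}_2}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cffa}{\textsc{CFFA}}
\newcommand{\problem}[3]{\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\medskip}

\title{Conflict-Free Fair Allocation Below $2^m$\\ for Every Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conflict-free fair allocation, $m$ jobs are divided among agents with additive utilities. Each bundle must be independent in a conflict graph and must reach a target value for its owner. Bandopadhyay et al.\ solve the problem in time $2^m$, up to polynomial factors. We show that for every fixed number of agents the base $2$ can be lowered, by a deterministic algorithm that allows any conflict graph and agent-specific utilities of any length. More generally, for every $\beta>0$ there is an $\varepsilon>0$ such that, for any number of agents, time $2^{(1-\varepsilon)m}$ suffices, up to polynomial factors, to decide whether there is a solution with a bundle of at least $\beta m$ jobs. This is a common generalization of the algorithms that beat $2^m$ for bin packing with a fixed number of bins and for coloring with a fixed number of colors. The main new tool is a nearly optimal coloring of subset sums. It turns a tight utility constraint on one bundle into an equality test between the two remaining parts of the allocation.
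\end{abstract}

\section{Introduction}

Two kinds of constraints meet in the allocation of conflicting jobs. One is numerical: every agent must receive enough utility. The other is combinatorial: no agent may receive two incompatible jobs. Chiarelli et al.~\cite{chiarelli} introduced this model. Bandopadhyay, Banik, Gupta, Jain, Sahu, Saurabh and Tale~\cite{source} studied its parameterized complexity in the following form.

\problem{\textsc{Conflict free Fair Allocation} (\cffa)}
{A graph $\cH$ on a set $V$ of $m$ jobs, utilities $w_1,\dots,w_n\colon V\to\Z_{\ge0}$ for $n$ agents, and a target $\eta$. Numbers are written in binary.}
{Are there disjoint independent sets $S_1,\dots,S_n$ with $w_i(S_i)\ge\eta$ for all $i$?}

Here $w(S)=\sum_{j\in S}w(j)$. The \emph{complete} version requires every job to be assigned, and the \emph{partial} version does not. Either version may have a \emph{size bound} $|S_i|\le s$, which gives four variants. We write $\Os$ to suppress factors polynomial in the input size.

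All four variants can be solved in time $\Os(2^m)$~\cite{source}. The same bound is the classical one for set partitioning problems~\cite{bhk}. Improving it has been difficult even when the number of parts is fixed and only one kind of constraint is present. On the numerical side, Nederlof, Pawlewicz, Swennenhuis and W\k{e}grzycki~\cite{npsw} gave a randomized $\Os((2-\varepsilon)^m)$ algorithm for bin packing with a fixed number of bins. There, all bins use the same weights and there are no conflicts. On the combinatorial side, Zamir~\cite{zamir21} obtained such a bound for five and six colors. In 2026, Pratt~\cite{pratt26} and Zamir~\cite{zamir26} independently gave randomized algorithms for every fixed number of colors. There, no weights are present.

Each kind of constraint obstructs the natural approach to the other. Without conflicts, a bundle can be cut into two pieces that interact only through their weights. Conflict edges between the pieces prevent this. Without weights, a vertex may be given any color that its neighbors leave free. A tight utility constraint prevents this. Our main result handles both kinds together.

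\begin{theorem}\label{thm:main}
The following hold for all four variants of \cffa.
\begin{enumerate}
\item For every $\beta>0$ there are $\varepsilon>0$ and a deterministic $\Os(2^{(1-\varepsilon)m})$-time algorithm that, for any number of agents, finds a solution in which some bundle, or the set of unassigned jobs, has size at least $\beta m$, or reports that no such solution exists.
\item For every fixed $n$ there is $\varepsilon_n>0$ such that \cffa{} with $n$ agents can be solved deterministically in time $\Os(2^{(1-\varepsilon_n)m})$.
\end{enumerate}
\end{theorem}

Part 2 is part 1 with $\beta=1/(n+1)$. Binary search on $\eta$ then gives an optimal max-min allocation. The proof allows negative utilities, individual targets and individual size ranges. So it also covers bin packing with conflicts, makespan minimization with conflicts on unrelated machines, and equitable and list coloring, when the number of bins, machines or colors is fixed. We know of no earlier unconditional bound of this form that allows conflicts, unrestricted utilities and an arbitrary fixed number of agents. The savings are very small, and the algorithms use exponential space.

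Most of the work goes into a three-way partitioning problem. Given three families of sets of size at most $(\frac12-\gamma)m$, one asks whether $V$ is a disjoint union of one member of each. Under the asymptotic rank conjecture this can be decided faster than $2^m$~\cite{bk,pratt24,bchkp}, which gives conditional algorithms for the chromatic number~\cite{bchkp} and for bin packing~\cite{dhar}. We show that no conjecture is needed when one family consists of the bundles acceptable to a single agent. The other two families are arbitrary.

\begin{theorem}\label{thm:three}
For every $\gamma\in(0,\frac12)$ there is $\varepsilon>0$ such that the following problem can be solved deterministically in time $\Os(2^{(1-\varepsilon)m})$. We are given a graph $\cH$ on an $m$-set $V$, weights $w\colon V\to\Z$, an integer $t$, and lists $\cL,\cR$ of subsets of $V$ of size at most $(\frac12-\gamma)m$. Decide whether $V$ has a partition $(L,M,R)$ with $L\in\cL$, $R\in\cR$, $M$ independent, and $w(M)\ge t$.
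\end{theorem}

Suppose we know a set $A$ of linear size that $M$ avoids. On $A$ we then only have to check that $L\cap A=A\setminus R$. This is an equality test with $2^{|A|}$ possible values in which $M$ takes no part, and rectangular matrix multiplication turns such a test into a saving. For coloring, high degrees supply such a set and low degrees supply a substitute. This division by degree comes from Zamir~\cite{zamir21,zamir23}. We claim no novelty for the unweighted part of our argument; see also~\cite{pratt26,zamir26}.

The new difficulty arises when $w(M)$ barely exceeds $t$, so that the precise content of $M$ matters. We show that in this case an equality test between $L$ and $R$ can be built even though $M$ does \emph{not} avoid $A$. The next theorem provides the test. For an integer vector $u$ indexed by jobs, write $v\cdot u=\sum_j v(j)u_j$.

\begin{theorem}\label{thm:sums}
For all $\delta,\kappa\in(0,\frac12]$ there is an integer $K$ such that the following holds for every sufficiently small constant $\alpha>0$ and all large $m$. Given $w\colon V\to\Z$ and $t\in\Z$, one can compute deterministically in time $\Os(2^{m/2})$
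\begin{itemize}
\item weights $v\colon V\to\Z$ with $v\le w$, and the set $\Sigma=\{v(S):S\subseteq V\}$, which has size at most $(m+1)2^{\delta m}$;
\item a set $\Theta$ of at most $m$ integers such that $w(S)\ge t$ implies $v(S)\ge t$ or $v(S)\in\Theta$;
\item if $\Theta\neq\emptyset$, a set $A\subseteq V$ of size $a=\lfloor\alpha m\rfloor$ with the two properties below.
\end{itemize}
\begin{enumerate}
\item[(a)] Distinct subsets of $A$ have distinct $v$-weights.
\item[(b)] Every finite nonempty $T\subseteq\Z$ can be colored in time $\Os(|T|K^a)$ with at most $2^{(1+\kappa)a}(1+\ln|T|)$ colors, so that two numbers get different colors whenever their difference is $v\cdot u$ for some $u\in\{-2,\dots,2\}^A$ that has an odd entry.
\end{enumerate}
\end{theorem}

The $2^a$ subset sums of $A$ need distinct colors, so the exponent in (b) is nearly optimal. This matters, because matrix multiplication saves only a small power of $2^a$. The rounding of $w$ to a critical precision, and the distinction between bundles with and without slack, are taken from~\cite{npsw}.

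The lower bound in~\cite{source} assumes the Exponential Time Hypothesis and says nothing about the base. Very recent preprints announce that this hypothesis fails; see~\cite{ring}. Building on these announcements, subexponential algorithms have been derived for coloring with a fixed number of colors~\cite{aftereth} and for several weighted problems whose weights have $m^{1-\Omega(1)}$ bits~\cite{steiner}. Thus our bound may be far from optimal for short utilities. The point of Theorem~\ref{thm:main} is that their length is unrestricted. We use none of these results.

Throughout, $m$ is large in terms of the constants. We write $\ent$ for the binary entropy function, so an $m$-set has at most $2^{\ent(x)m}$ subsets of size at most $xm$ when $x\le\frac12$. To \emph{guess} an object means to try all possibilities. Every procedure below accepts only if a solution exists, whatever has been guessed. It \emph{detects} a type of solution if it accepts whenever a solution of that type exists.

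\section{Proof of Theorem~\ref{thm:main}}

We assume Theorems~\ref{thm:three} and~\ref{thm:sums} in this section, and we work with a more general problem.

\problem{\textsc{Constrained Partition}}
{A graph $\cH$ on $V$ and a set of agents, some of which are marked \emph{free}. Agent $i$ has weights $w_i\colon V\to\Z$, a target $t_i\in\Z$ and an interval $I_i$ of integers.}
{Is there a partition $(S_i)$ of $V$ such that $|S_i|\in I_i$ and $w_i(S_i)\ge t_i$ for all $i$, and $S_i$ is independent unless $i$ is free?}

The complete variants of \cffa{} are special cases. For the partial variants, add a free agent with zero weights and zero target, who receives the unassigned jobs. We can \emph{forbid} a job to agent $i$ by resetting its weight to $-1-|t_i|-\sum_j|w_i(j)|$.

It suffices to detect solutions that have a bundle of size at least $\beta m$. Indeed, guess the owner of that bundle and raise the lower end of its interval. Then every solution is of this type, so detection decides the instance. A solution is recovered by fixing the owners of the jobs one at a time, using forbidden jobs. We may assume $\beta\le1$.

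A set of jobs is \emph{feasible} for a group of agents if it can be partitioned into bundles that meet the constraints of these agents. We use subset convolution restricted to a family closed under taking subsets.

\begin{proposition}[\cite{fourier,trimmed}]\label{prop:trim}
Given a group of agents and a family $\mathcal D\subseteq2^V$ closed under taking subsets, the members of $\mathcal D$ that are feasible for the group can be listed in time $\Os(|\mathcal D|)$.
\end{proposition}

The following consequence is from~\cite{npsw}.

\begin{lemma}\label{lem:cut}
For every $\varepsilon>0$ there are $\zeta,\varepsilon'>0$ with the following property. Suppose we are given a group of agents and a list $\cW$ of at most $2^{(1-\varepsilon)m}$ sets, each of size within $\zeta m$ of $m/2$. In time $\Os(2^{(1-\varepsilon')m})$ we can decide whether some $L\in\cW$ is feasible for the group while $V\setminus L$ is feasible for the other agents.
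\end{lemma}

\begin{proof}
Choose $\zeta<\frac14$ with $\ent(2\zeta)\le\varepsilon/2$. A subset of a member of $\cW$ either has size at most $(\frac12-\zeta)m$ or is obtained from that member by deleting at most $2\zeta m$ jobs. So there are at most $2^{\ent(1/2-\zeta)m}+2^{(1-\varepsilon/2)m}$ such subsets. The same bound holds for the complements of the members. Apply Proposition~\ref{prop:trim} twice.
\end{proof}

\paragraph{The shape of a solution.}
An agent is a \emph{$\gamma$-pivot} of a solution if the other agents can be split into two groups that each hold at most $(\frac12-\gamma)m$ jobs. A solution is \emph{$\zeta$-regular} if, for some $1\le k\le1/\beta$, there are $2k$ \emph{major} agents with
\[
\sum_{i\text{ major}}\Bigl|\,|S_i|-\frac m{2k}\Bigr|\le\zeta m .
\]
The remaining agents then hold at most $\zeta m$ jobs in total.

\begin{lemma}\label{lem:shape}
Let $0<\zeta\le\beta/20$ and $\gamma=\beta\zeta/30$. A solution with a bundle of size at least $\beta m$ has a $\gamma$-pivot or is $\zeta$-regular.
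\end{lemma}

\begin{proof}
Call $p_i=|S_i|/m$ the mass of agent $i$, and suppose there is no $\gamma$-pivot. List the agents in any order and take the shortest prefix of mass greater than $\frac12-\gamma$. Its mass is less than $\frac12+\gamma$, since otherwise its last agent is a pivot. So the agents split into two sides, each of mass within $\gamma$ of $\frac12$.

Let $p_i\ge6\gamma$. No set of agents on the side opposite to $i$ has mass in $[2\gamma,p_i-2\gamma]$, since moving it to the side of $i$ would show that $i$ is a pivot. Therefore, on the opposite side, the agents of mass below $2\gamma$ have total mass below $2\gamma$, and every other agent has mass above $p_i-2\gamma$.

Apply this to an agent of largest mass $p\ge\beta$, and then to an agent of mass above $p-2\gamma$ on the opposite side. We find that each side consists of agents of mass in $(p-4\gamma,p]$, which we declare major, and further agents of total mass below $2\gamma$. A side with $k$ major agents has $1\le k\le2/\beta$ and
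\[
|kp-\tfrac12|\le3\gamma+4\gamma k\le11\gamma/\beta .
\]
As $22\gamma/\beta<p$, both sides have the same $k$. Also $kp\le1$, so $k\le1/\beta$. Finally, the sum of $|p_i-\frac1{2k}|$ over the major agents is at most $8k\gamma+22\gamma/\beta\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:pivot}
For every $\gamma\in(0,\frac12)$ there is $\varepsilon>0$ such that solutions with a $\gamma$-pivot can be detected in time $\Os(2^{(1-\varepsilon)m})$.
\end{lemma}

\begin{proof}
Call the two groups left and right. Guess the pivot, the at most $2/\gamma$ other agents that hold at least $\gamma m/2$ jobs, and the groups of these agents. List the remaining agents by index. Guess a prefix of this list, put it on the left, and put the rest on the right.

Consider the longest prefix for which the left group holds at most $(\frac12-\frac\gamma2)m$ jobs. If it is the whole list, the right group has only lost agents. Otherwise the left group holds more than $(\frac12-\gamma)m$ jobs, which is at least what it held originally. In both cases the right group holds at most $(\frac12-\gamma)m$ jobs.

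Guess the two totals, each at most $(\frac12-\frac\gamma2)m$, so that the number of remaining jobs lies in the pivot's interval. Use Proposition~\ref{prop:trim} to list the feasible sets of these sizes for the two groups. Apply Theorem~\ref{thm:three} with parameter $\gamma/2$ and with the weights and target of the pivot. If the pivot is free, use the edgeless graph. There are polynomially many guesses.
\end{proof}

\paragraph{Regular solutions.}
We guess the major agents and their exact bundle sizes, and shrink their intervals accordingly. After this, every solution is regular with these major agents.

\begin{lemma}\label{lem:free}
There are $\zeta,\varepsilon>0$, depending only on $\beta$, such that $\zeta$-regular solutions with a free major agent can be detected in time $\Os(2^{(1-\varepsilon)m})$.
\end{lemma}

\begin{proof}
Let agent $1$ be free and major, and require $\zeta\le\beta/20$. Let $\varepsilon_1\le1$ be the constant of Lemma~\ref{lem:pivot} for $\gamma=\beta/8$. Apply Theorem~\ref{thm:sums} to $w_1,t_1$ with $\delta=\varepsilon_1/2$ and $\kappa=\frac12$.

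\emph{Case 1: some solution has $v(S_1)\ge t_1$.}
Guess $\sigma\in\Sigma$. Replace agent $1$ by two free agents with weights $v$, targets $\sigma$ and $t_1-\sigma$, and sizes $\lfloor|S_1|/2\rfloor$ and $\lceil|S_1|/2\rceil$. Since $v\le w_1$, a solution of the new instance gives one of the old. For the right $\sigma$, the new instance has a solution.

In that solution any other major agent is a $\beta/8$-pivot. To see this, give each group one of the new agents and $k-1$ of the remaining major agents, and place the other agents anywhere. Each group holds at most $(\frac12-\frac1{4k}+2\zeta)m+1\le(\frac12-\frac\beta8)m$ jobs. Lemma~\ref{lem:pivot} settles this case in total time $\Os(2^{(1-\varepsilon_1/2)m})$.

\emph{Case 2: every solution has $v(S_1)\in\Theta$.}
Let $A$ be the set from Theorem~\ref{thm:sums}, and fix a solution. Among the other $2k-1$ major agents, guess the $k-1$ that hold the fewest jobs of $A$. Let $F$ be the union of their bundles, and put
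\[
L=F\cup S_1,\qquad P=L\setminus A,\qquad Y=F\cap A .
\]
Then $|Y|\le\frac{k-1}{2k-1}a\le(\frac12-\frac\beta4)a$. We show that $P$ and $Y$ leave at most $m$ possibilities for $L$.

The sets feasible for these $k-1$ agents all have size $|F|\le(\frac12-\frac\beta4)m$. List them by Proposition~\ref{prop:trim}. Among those with intersection $Y$ with $A$ and contained in $P\cup Y$, let $F(P,Y)$ be one of least $w_1$-weight. For each fixed $Y$, dynamic programming over subsets computes $F(P,Y)$, where it exists, for all $P\subseteq V\setminus A$ in time $\Os(2^{m-a})$.

In our solution, replace $F$ by $F(P,Y)$ and $S_1$ by $S_1'=L\setminus F(P,Y)$. Agent $1$ keeps its bundle size, loses no utility and is free. So this is again a solution, and $v(S_1')\in\Theta$. Hence
\[
v(S_1'\cap A)=\tau-v\bigl(P\setminus F(P,Y)\bigr)\qquad\text{for some }\tau\in\Theta .
\]
By Theorem~\ref{thm:sums}(a), the triple $(P,Y,\tau)$ determines $S_1'\cap A$, which we find by table lookup. It therefore determines $L=P\cup Y\cup(S_1'\cap A)$.

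Trying all triples with $|Y|\le(\frac12-\frac\beta4)a$ gives at most $m\,2^{m-a+\ent(1/2-\beta/4)a}$ candidates for $L$. This is at most $2^{(1-\varepsilon_2)m}$ for some $\varepsilon_2>0$ that depends only on $\beta$. Keep the candidates of the right size, which is within $\zeta m$ of $m/2$. For small enough $\zeta$, Lemma~\ref{lem:cut} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:regular}
There are $\zeta,\varepsilon>0$, depending only on $\beta$, such that $\zeta$-regular solutions can be detected in time $\Os(2^{(1-\varepsilon)m})$.
\end{lemma}

\begin{proof}
Let $\varepsilon_3$ be the constant $\varepsilon$ of Lemma~\ref{lem:free}. By that lemma we may assume that no major agent is free. Compute a maximal matching of $\cH$, with $q$ edges.

Suppose $q\le\varepsilon_3m/4$. The set $X$ of matched vertices is a vertex cover. For one major agent $i$, guess the independent set $S_i\cap X$. Forbid to agent $i$ the other vertices of $X$ and all neighbors of the guessed set. The jobs still allowed to $i$ form an independent set, so we may mark $i$ free. Lemma~\ref{lem:free} applies, and there are at most $2^{\varepsilon_3m/2}$ guesses.

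Suppose $q>\varepsilon_3m/4$. Let $L$ be the union of the bundles of $k$ major agents chosen uniformly at random. No edge lies inside a major bundle. So each matching edge lies inside $L$ with probability at most
\[
\frac{k(k-1)}{2k(2k-1)}\le\frac14-\frac\beta8 .
\]
Guess $k$ major agents for which $L$ contains at most $(\frac14-\frac\beta8)q$ matching edges. By Hoeffding's inequality, at most $2^m\exp(-\beta^2q/32)$ subsets of $V$ have this property. They form a family closed under taking subsets, so we can list them in polynomial time per member. Keep those of the right size and apply Lemma~\ref{lem:cut}, decreasing $\zeta$ if necessary.
\end{proof}

To prove Theorem~\ref{thm:main}, take $\zeta\le\beta/20$ as in Lemma~\ref{lem:regular}. Run the algorithm of that lemma, and the algorithm of Lemma~\ref{lem:pivot} with $\gamma=\beta\zeta/30$. By Lemma~\ref{lem:shape}, together they detect every solution with a bundle of size at least $\beta m$. \qed

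\section{Proof of Theorem~\ref{thm:three}}

We assume Theorem~\ref{thm:sums} in this section. Fix $\gamma$ and put $\rho=\min\{\gamma/2,\,1-\ent(\frac12-\gamma)\}$. Then $|\cL|,|\cR|\le2^{(1-\rho)m}$. For the analysis, fix a solution $(L^*,M^*,R^*)$.

\paragraph{Equality tests.}
For functions $f,g,h\colon2^U\to\Z$, let $\langle f,g,h\rangle$ be the sum of $f(P)g(Q)h(Z)$ over all ordered partitions $(P,Q,Z)$ of $U$. Subset convolution computes it in time $\Os(2^{|U|})$~\cite{fourier}. We need to add up many such terms that share the function $h$, and we use the following bound on rectangular matrix multiplication.

\begin{proposition}[Lotti and Romani~\cite{lotti}]\label{prop:mm}
For every $\theta>0$ and every sufficiently large integer $r$, a $d\times d^r$ matrix and a $d^r\times d$ matrix over $\mathbb Q$ can be multiplied with $O(d^{r+1+\theta})$ arithmetic operations.
\end{proposition}

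The algorithm applies a fixed bilinear scheme recursively, so all numbers in our applications have polynomially many bits.

\begin{lemma}\label{lem:core}
There are an integer $r$ and $c\in(0,\frac14]$, depending only on $\gamma$, with the following property. Let $B\subseteq U$ and $N\ge2^{r|B|}$. Let $f_1,g_1,\dots,f_N,g_N,h\colon2^U\to\Z$ be given by lists of their nonzero values, of total length $\Lambda$. Suppose that every $f_x$ and $g_x$ vanishes on sets with more than $(\frac12-\frac\gamma2)|B|$ elements in $B$. Then $\sum_{x}\langle f_x,g_x,h\rangle$ can be computed in time $\Lambda+N2^{|U|-cr|B|}$, up to a factor polynomial in $|U|$, $\log N$ and the bit length of the values.
\end{lemma}

\begin{proof}
Define $\theta$ by $1-2\theta=\ent(\frac12-\frac\gamma2)$. Take $r\ge2$ from Proposition~\ref{prop:mm}, and set $c=\theta/r$. At most $d=\lceil2^{(1-2\theta)|B|}\rceil$ subsets of $B$ have size at most $(\frac12-\frac\gamma2)|B|$. Call them small.

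Let $U'=U\setminus B$. For $\xi\subseteq U'$, an integer $i$ and $P\subseteq B$, define
\[
\hat f_x(\xi,i,P)=\sum_{P'\subseteq\xi,\ |P'|=i}f_x(P'\cup P),
\]
and define $\hat g_x$ and $\hat h$ in the same way. Only small $P$ matter for $f_x$ and $g_x$. Fast zeta transforms compute these tables in time $\Os(Nd2^{|U'|}+2^{|U|})$.

Three subsets partition $U'$ exactly when they cover it and their sizes add up to $|U'|$. By inclusion--exclusion, the required sum equals
\[
\sum_{\xi\subseteq U'}(-1)^{|U'\setminus\xi|}\sum_{i+j+l=|U'|}\ \sum_{\substack{P,Q\text{ small}\\P\cap Q=\emptyset}}
\hat h\bigl(\xi,l,B\setminus(P\cup Q)\bigr)\sum_{x=1}^N\hat f_x(\xi,i,P)\,\hat g_x(\xi,j,Q).
\]
For fixed $\xi,i,j$, the innermost sums are the entries of the product of a $d\times N$ matrix and an $N\times d$ matrix. Since $N\ge d^r$, this product splits into at most $2N/d^r$ products of the shape in Proposition~\ref{prop:mm}. It costs $O(Nd^{1+\theta})=O(N2^{(1-\theta)|B|})$ operations. The total is $\Os(N2^{|U|-\theta|B|})$, which also bounds the other steps.
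\end{proof}

We always obtain $B$ as follows. Suppose that a set $W$ of at most $\rho m$ jobs is reserved, and that $a=\Theta(m)$ is an integer with $a\le\rho m$. Both $L^*$ and $R^*$ have density at most $\frac12-\frac34\gamma$ in $V\setminus W$. Cut $V\setminus W$ into blocks of size $\lfloor\sqrt m\rfloor$, ignoring the remainder, and let $B$ be a union of $\lfloor a/(r\lfloor\sqrt m\rfloor)\rfloor$ blocks. By Hoeffding's inequality for sampling without replacement, some choice of $B$ satisfies
\[
|L^*\cap B|,\ |R^*\cap B|\le(\tfrac12-\tfrac\gamma2)|B| .
\]
We guess $B$ among the $2^{o(m)}$ choices and delete from $\cL$ and $\cR$ all sets that violate this bound. We call this step \emph{choosing a buffer for $(W,a)$}. Afterwards Lemma~\ref{lem:core} applies for every $N\ge2^a$, in time
\begin{equation}\label{eq:core}
\Os\bigl(\Lambda+N2^{|U|-ca+o(m)}\bigr).
\end{equation}

\begin{lemma}\label{lem:avoid}
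Let $A\subseteq V$ have size $a=\Theta(m)$, where $a\le\rho m$. Solutions with $M^*\cap A=\emptyset$ can be detected in time $\Os(2^{m-ca+o(m)})$.
\end{lemma}

\begin{proof}
Choose a buffer for $(A,a)$ and let $U=V\setminus A$. For $X\subseteq A$, let $f_X(P)$ indicate that $P\cup X\in\cL$, and let $g_X(Q)$ indicate that $Q\cup(A\setminus X)\in\cR$. Let $h$ indicate the independent subsets of $U$ of weight at least $t$. Then $\sum_X\langle f_X,g_X,h\rangle$ counts the remaining solutions that avoid $A$ in their middle part. Use~\eqref{eq:core} with $N=2^a$ and $\Lambda=O(2^{m-a})$.
\end{proof}

\paragraph{Bounded degree and few sums.}
In a typical term of an inclusion--exclusion sum, many vertices of low degree have lost all their neighbors; compare~\cite{trimmed,zamir21}. On these vertices, the middle part can be merged into the left part.

\begin{lemma}\label{lem:sparse}
For every integer $\Delta\ge1$ there is $\lambda\in(0,\rho]$ with the following property. Let $C\subseteq V$ have size at least $m/2$, and let $\cH[C]$ have maximum degree at most $\Delta$. Let integer weights $v\le w$ and the set $\Sigma$ of their subset sums be given. Solutions with $M^*\subseteq C$ and $v(M^*)\ge t$ can be detected in time $\Os(|\Sigma|\,2^{(1-\lambda)m+o(m)})$.
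\end{lemma}

\begin{proof}
All neighborhoods are taken in $\cH[C]$. Set
\[
\mu=\frac{\min\{\rho,1/(20\Delta)\}}{\Delta+2},\qquad a=\lfloor\mu m\rfloor,\qquad a'=\lfloor2^{-\Delta-1}a\rfloor,\qquad\lambda=c\mu2^{-\Delta-1}.
\]
If $\cH[C]$ has at least $m/4$ isolated vertices, let $A$ consist of $a$ of them. Otherwise, greedily choose $a$ vertices of $C$ with pairwise disjoint closed neighborhoods, and call this set $A$. This is possible because $a(\Delta^2+1)\le m/2$. In the second case $\cH[C]$ has a matching with at least $m/(8\Delta)$ edges. Its number of independent sets is then at most
\begin{equation}\label{eq:ind}
2^m(3/4)^{m/(8\Delta)}\le2^{m-m/(20\Delta)} .
\end{equation}
In both cases let $D=N(A)$, and choose a buffer for $(A\cup D,a')$.

\emph{Algorithm.}
Guess $|L^*\cap D|$, $|M^*\cap D|$ and $|R^*\cap D|$, which must add up to $|D|$. From now on consider only sets $L\in\cL$, $R\in\cR$ and independent $M\subseteq C$ that meet $D$ in these sizes. For $\xi\subseteq D$, let $z_\xi$ count the triples $(L,M,R)$ with $v(M)\ge t$ that cover each job of $V\setminus D$ exactly once and avoid $D\setminus\xi$. Then
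\[
\sum_{\xi\subseteq D}(-1)^{|D\setminus\xi|}z_\xi
\]
counts those triples that also cover $D$. By the size condition they partition $V$, and since $v\le w$ they are solutions. We accept if this number is positive.

To compute $z_\xi$, let $A_\xi$ be the set of vertices of $A$ with no neighbor in $\xi$. If $|A_\xi|<a'$, call $\xi$ exceptional and use ordinary subset convolution on $V\setminus D$. Otherwise choose $A'\subseteq A_\xi$ of size $a'$, and let $U=V\setminus(D\cup A')$. For $X\subseteq A'$ and $\sigma\in\Sigma$ define the following functions on $2^U$, counting only sets that avoid $D\setminus\xi$:
\begin{align*}
f^\sigma_X(P)&=\#\{L:\ L\cap U=P,\ L\cap A'\subseteq X,\ v(X\setminus L)=\sigma\},\\
g_X(Q)&=\#\{R:\ R\cap U=Q,\ R\cap A'=A'\setminus X\},\\
h^\sigma(Z)&=\#\{M:\ M\cap U=Z,\ M\cap A'=\emptyset,\ v(M)+\sigma\ge t\}.
\end{align*}
The neighbors of $A'$ lie in $D\setminus\xi$. So a set counted by $h^\sigma$ stays independent when $X\setminus L$ is added to it. Conversely, a triple counted by $z_\xi$ determines $X=A'\setminus R$ and $\sigma=v(M\cap A')$. Therefore
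\[
z_\xi=\sum_{\sigma\in\Sigma}\ \sum_{X\subseteq A'}\langle f_X^\sigma,g_X,h^\sigma\rangle .
\]
We apply Lemma~\ref{lem:core} once for each $\sigma$.

\emph{Running time.}
Fix $\sigma$ and a non-exceptional $\xi$. The lists for $f$ and $g$ are built in time $\Os(2^{(1-\rho)m+a'})$. This is $\Os(2^{m-|D|-a'})$, because $|D|+2a'\le(\Delta+2)a\le\rho m$. The list for $h$ is built by enumerating the independent subsets of $C\setminus A'$. There are at most $2^{m-|D|-a'}$ of them, trivially if $D=\emptyset$ and by~\eqref{eq:ind} otherwise. By~\eqref{eq:core}, all non-exceptional $\xi$ together take time $\Os(|\Sigma|2^{m-ca'+o(m)})$.

Exceptional sets exist only if $D\ne\emptyset$. Then~\eqref{eq:ind} holds, and each of them takes time $\Os(2^{m-|D|})$. For a uniformly random $\xi$, the vertices of $A$ belong to $A_\xi$ independently, each with probability at least $2^{-\Delta}$. By the Chernoff bound, the exceptional sets form a fraction at most $e^{-a'/4}\le2^{-ca'}$ of all sets $\xi$. Since $ca'=\lambda m-O(1)$, the lemma follows.
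\end{proof}

\paragraph{The algorithm.}
Choose $\Delta$ so large that $2^{-c/2}+2^{-c\Delta/2}\le1$, and take $\lambda$ from Lemma~\ref{lem:sparse}. Apply Theorem~\ref{thm:sums} with $\delta=\lambda/3$ and $\kappa=c/2$, and with $\alpha$ so small that $\alpha(1+\log_2K)\le\rho$. One of the following two cases holds, and we run the procedures for both.

\medskip\noindent\emph{Case 1: $v(M^*)\ge t$.}
We branch in the manner of Kleitman and Winston~\cite{kw}. Let $b=\lfloor\lambda m/3\rfloor$, and start with $C=V$. While fewer than $b$ vertices have been deleted and $\cH[C]$ has a vertex of degree greater than $\Delta$, delete from $C$ either that vertex or all of its neighbors. Since $M^*$ is independent, $M^*\subseteq C$ holds at some leaf. The number of leaves obeys the recurrence $\ell(b)\le\ell(b-1)+\ell(b-\Delta)$, so it is $O(2^{cb/2})$.

At a leaf with at least $b$ deleted vertices, apply Lemma~\ref{lem:avoid} to $b$ of them. At every other leaf, apply Lemma~\ref{lem:sparse}. The total time is
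\[
\Os\Bigl(2^{cb/2+o(m)}\bigl(2^{m-cb}+2^{(1-2\lambda/3)m}\bigr)\Bigr)=\Os\bigl(2^{m-cb/2+o(m)}\bigr).
\]

\medskip\noindent\emph{Case 2: $v(M^*)\in\Theta$.}
Let $A$ be the set from Theorem~\ref{thm:sums}, of size $a$. Choose a buffer for $(A,a)$. Guess $\tau=v(M^*)$. Guess also $|L^*\cap A|$, $|M^*\cap A|$ and $|R^*\cap A|$, which must add up to $a$. From now on consider only sets $L\in\cL$, $R\in\cR$ and $M$ that meet $A$ in these sizes. Let
\[
T=\{v(L):L\in\cL\}\ \cup\ \{v(V)-\tau-v(R):R\in\cR\},
\]
and compute the coloring $\chi$ of $T$ from Theorem~\ref{thm:sums}(b). Put $U=V\setminus A$. For each color $x$, define
\begin{align*}
f_x(P)&=\#\{L:\ L\setminus A=P,\ \chi(v(L))=x\},\\
g_x(Q)&=\#\{R:\ R\setminus A=Q,\ \chi(v(V)-\tau-v(R))=x\},\\
h(Z)&=\#\{M\text{ independent}:\ M\setminus A=Z,\ w(M)\ge t,\ v(M)=\tau\}.
\end{align*}
We accept if $\sum_x\langle f_x,g_x,h\rangle>0$.

\emph{Correctness.}
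The fixed solution is counted, because $v(L^*)=v(V)-\tau-v(R^*)$. Conversely, consider any counted triple $(L,M,R)$. It covers each job outside $A$ exactly once. So the vector
\[
u=\mathbf 1_L+\mathbf 1_M+\mathbf 1_R-\mathbf 1_V
\]
is supported on $A$. Its entries lie in $\{-1,0,1,2\}$ and add up to zero. Moreover,
\[
v(L)-\bigl(v(V)-\tau-v(R)\bigr)=v\cdot u .
\]
If $u\ne0$, then some entry of $u$ equals $-1$. The two numbers on the left then have different colors, which is a contradiction. So $u=0$ and the triple is a solution.

\emph{Running time.}
The coloring takes time $\Os(2^{(1-\rho)m}K^a)=\Os(2^{m-a})$, and so do the lists for $f$ and $g$. For each $Z\subseteq U$, the equation $v(M)=\tau$ leaves at most one choice of $M\cap A$, by Theorem~\ref{thm:sums}(a). Hence $h$ is tabulated in time $\Os(2^{m-a})$ by table lookup. Adding unused colors if needed, we may assume that the number $N$ of colors satisfies $2^a\le N=O(m2^{(1+c/2)a})$. By~\eqref{eq:core}, this case takes time $\Os(2^{m-ca/2+o(m)})$.

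\medskip
Both $a$ and $b$ are linear in $m$, with constants that depend only on $\gamma$. This proves Theorem~\ref{thm:three}. \qed

\section{Proof of Theorem~\ref{thm:sums}}

Let $v\colon V\to\Z$. A \emph{$K$-relation} on a set $A\subseteq V$ is a vector $u\in\{-K,\dots,K\}^A$ with $v\cdot u=0$. The set is \emph{$K$-dissociated} if its only $K$-relation is zero. Thus a set is $1$-dissociated exactly when its subsets have distinct weights.

We first show that many subset sums force a large dissociated set. Related inequalities between the number of subset sums and their concentration appear in~\cite{npsw,jss}.

\begin{lemma}\label{lem:diss}
For every $\delta>0$ there is $\delta'>0$ such that, if $v$ has at least $2^{\delta m}$ subset sums, then $V$ has a $1$-dissociated subset of size at least $\delta'm$.
\end{lemma}

\begin{proof}
Let $d$ be the largest size of a $1$-dissociated set. Order $\Z_{\ge0}^V$ by the sum of the entries, breaking ties lexicographically. This order is invariant under translation. For each subset sum $\sigma$, take the least vector $x$ with $v\cdot x=\sigma$. Its entries add up to at most $m$.

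The support of $x$ is $1$-dissociated. Otherwise it has two distinct subsets $P,Q$ of equal weight, where $\mathbf 1_Q$ precedes $\mathbf 1_P$, and $x-\mathbf 1_P+\mathbf 1_Q$ is a smaller representation of $\sigma$. Counting the possible vectors $x$ gives
\[
2^{\delta m}\le\binom md\binom{m+d}d\le\Bigl(\frac{2em}d\Bigr)^{2d}.
\]
So $d/m$ is bounded below by a positive constant that depends on $\delta$.
\end{proof}

The next lemma belongs to the theory of Sidon sets; see Pisier~\cite{pisier} and Hare and Yang~\cite{hare}. We include a proof by their Riesz product method.

\begin{lemma}\label{lem:boost}
Fix $K\ge1$. A $1$-dissociated set $D$ of sufficiently large size $d$ contains a $K$-dissociated set of size at least $d/(400K^2)$.
\end{lemma}

\begin{proof}
Let $x$ be uniform in $[0,2\pi]$. For $y\ge0$ and $|z|\le1$, convexity gives $e^{yz}\le\cosh y+z\sinh y$. Since $D$ is $1$-dissociated, every integer $k\ge1$ satisfies
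\begin{equation}\label{eq:riesz}
\E\exp\Bigl(y\sum_{j\in D}\cos(kv(j)x)\Bigr)\le\E\prod_{j\in D}\bigl(\cosh y+\sinh y\cos(kv(j)x)\bigr)=(\cosh y)^d\le e^{y^2d/2}.
\end{equation}
Put $p=1/(100K^2)$ and $q=3p$. Summing over all $K$-relations $u$ on $D$, we get
\[
\sum_uq^{|\supp u|}=\E\prod_{j\in D}\Bigl(1+2q\sum_{k=1}^K\cos(kv(j)x)\Bigr)
\le\E\prod_{k=1}^K\exp\Bigl(2q\sum_{j\in D}\cos(kv(j)x)\Bigr)\le e^{2q^2K^2d}.
\]
The first inequality uses $1+z\le e^z$ and the fact that all factors are nonnegative. The second uses H\"older's inequality and~\eqref{eq:riesz} with $y=2qK$.

Form $D'$ by keeping each element of $D$ independently with probability $p$. The expected number of $K$-relations on $D'$ with support of size at least $pd/4$ is at most $3^{-pd/4}e^{0.18pd}=o(1)$. So some $D'$ has size at least $pd/2$ and has no such relation. Delete from $D'$ the support of a $K$-relation with largest support. The rest is $K$-dissociated, because two $K$-relations with disjoint supports add up to a $K$-relation. At least $pd/4$ elements remain.
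\end{proof}

We now construct the coloring. Near any integer, a dissociated set supplies coordinates in $\Z^A$, and we would like to color by the parities of these coordinates. The coordinates need not be consistent globally. We therefore use them only inside separated clusters, which we find by ball growing as in~\cite{awerbuch}.

\begin{lemma}\label{lem:color}
Let $0<\kappa\le1$, let $J$ be a positive integer with $(4J+1)^{1/J}\le2^\kappa$, and let $K=4J+1$. Every $K$-dissociated set $A$ has property (b) of Theorem~\ref{thm:sums}, with $a=|A|$.
\end{lemma}

\begin{proof}
For $s\in\Z$, let
\[
\operatorname{Ball}(s,j)=\{s+v\cdot y:\ y\in\Z^A,\ \|y\|_\infty\le2j\}.
\]
For $j\le J$, each point of this ball has a unique such coordinate vector $y$.

\emph{Algorithm.}
We work in phases. At the start of a phase, let $T'$ be the set of uncolored points of $T$. While $T'$ is nonempty, perform the following step. Pick $s\in T'$, and let $n_j=|T'\cap\operatorname{Ball}(s,j)|$. We have $n_0=1$ and $n_J\le(4J+1)^a\le2^{\kappa aJ}$. So some $j<J$ satisfies $n_{j+1}\le2^{\kappa a}n_j$. Give each point $s+v\cdot y$ of $T'\cap\operatorname{Ball}(s,j)$ the color
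\[
(\text{number of the phase},\ y\bmod2).
\]
Then remove all of $\operatorname{Ball}(s,j+1)$ from $T'$.

\emph{Correctness.}
Each phase colors at least a $2^{-\kappa a}$ fraction of the uncolored points. So there are at most $2^{\kappa a}(1+\ln|T|)$ phases, and each uses at most $2^a$ colors.

Suppose that two points colored in the same phase differ by $v\cdot u$, where $\|u\|_\infty\le2$. They were colored in the same step, since otherwise the earlier step would have removed the later point from $T'$. Let $y$ and $y'$ be their coordinates in that step. Then $v\cdot(y-y'-u)=0$ and $\|y-y'-u\|_\infty\le4j+2\le K$. Hence $y-y'=u$. If $u$ has an odd entry, the two colors differ.

\emph{Running time.}
Every step colors at least one point and examines at most $K^a$ numbers. Starting a phase takes time $\Os(|T|)$. The total is $\Os(|T|K^a)$.
\end{proof}

To finish the proof of Theorem~\ref{thm:sums}, take $K$ from Lemma~\ref{lem:color}. For $l\ge0$, let $v_l(j)=2^l\lfloor w(j)/2^l\rfloor$. If $2^l>\max_j|w(j)|$, then $v_l$ has at most $m+1$ subset sums. Since $v_l-v_{l+1}$ takes values in $\{0,2^l\}$, decreasing $l$ by one multiplies the number of subset sums by at most $m+1$.

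Start with such a large $l$, and decrease it until $l=0$ or $v_l$ has at least $2^{\delta m}$ subset sums. Let $v=v_l$. Then $v\le w$ and $|\Sigma|\le(m+1)2^{\delta m}$. Dynamic programming computes all these sets of sums in time $\Os(2^{\delta m})$.

If $l=0$, then $v=w$ and we take $\Theta=\emptyset$. Otherwise, let $\Theta$ be the set of multiples of $2^l$ in the open interval $(t-m2^l,t)$. It has at most $m$ elements. Since $v(S)>w(S)-m2^l$, it contains $v(S)$ whenever $w(S)\ge t>v(S)$.

In this second case $v$ has at least $2^{\delta m}$ subset sums. By Lemmas~\ref{lem:diss} and~\ref{lem:boost}, there is a $K$-dissociated set of size $a=\lfloor\alpha m\rfloor$ whenever $\alpha\le\delta'/(400K^2)$. Exhaustive search finds one in time $\Os(\binom ma(2K+1)^a)$, which is $\Os(2^{m/2})$ for small $\alpha$. This set has property (a) by definition and property (b) by Lemma~\ref{lem:color}. \qed

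\section{Conclusion}

For every fixed number of agents, conflict-free fair allocation can be solved exponentially faster than $2^m$, with no restriction on the conflict graph or the utilities. With an unbounded number of agents, the same holds for solutions that have one bundle of linear size.

We do not obtain a saving that is independent of $\beta$. For \textsc{Constrained Partition}, such a result would include the chromatic number and bin packing with any number of bins. It would also be interesting to allow a separate conflict graph for each agent. Lemma~\ref{lem:pivot} already permits this, and only Lemma~\ref{lem:regular} uses the fact that the graph is shared.

\end{document}
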